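\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\Ent}{\mathcal{H}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Dr}{D_{\mathrm{rand}}}
\newcommand{\Db}{D_{\mathrm{best}}}

\title{The Exact Price of Affine Coordinates\\ in Learnable Autoregressive Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An autoregressive flow can represent any density if every coordinate is transformed freely. We determine how much is lost when most or all coordinates are transformed affinely, measuring the loss by the KL divergence from the target to the model and allowing conditioners of unlimited capacity.
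First, let only the last $m$ of $d$ coordinates be free, with $1\le m\le 3d/4-2$. After a random rotation, one layer leaves in expectation at most a fraction $3/(2m+4)$ of the divergence to the standard Gaussian, whenever that divergence is finite. This constant is optimal even if the basis is learned. In particular, for $d\ge4$, layerwise training with one free coordinate per layer converges at the rate $2^{-n}$.
Second, let all coordinates be affine, in blocks of equal size $b\ge2$. If the product of variance and Fisher information, each per coordinate, is at most $\kappa$, the worst-case loss is exactly $\frac b2\log\kappa$.
Both results follow from a sharp inequality between the entropy of a random planar projection and the variance that remains after observing it.
\end{abstract}

\section{Introduction}

A variational autoencoder (VAE) maps its data to a distribution in latent space, the marginal approximate posterior $\bar q(z)=\E_x[q(z|x)]$. When the encoder and decoder are held fixed, the expected variational bound depends on the prior $f$ through a single term \citep{hoffman}:
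\begin{equation}
\E_x[\mathcal L(f;x)]=\E_x[\mathcal L(\bar q;x)]-\KL(\bar q\,\|\,f).
\label{eq:elbo}
\end{equation}
\citet{led} concluded that learning the prior is a density estimation problem, and fitted $f$ with a Real NVP flow \citep{nvp}. They also proved that autoregressive networks can approximate any positive continuous density in distribution. Their proof transforms every coordinate nonlinearly, whereas Real NVP and inverse autoregressive flows \citep{iaf} are affine in the coordinate being transformed. They noted this limitation and named two remedies: more flexible transformations, and more layers.

Both remedies have since been studied. Neural autoregressive flows use a monotone network in every coordinate and are universal in distribution \citep{naf}. A few affine couplings are universal in Wasserstein distance if their Jacobians may be ill-conditioned \citep{koehler}, and \citet{draxler24} obtain universality by adding one coupling at a time. Less is known about how much one layer can reduce the divergence in (\ref{eq:elbo}). With random rotations between couplings, the part of the divergence due to the covariance decays geometrically \citep{draxler22}. Gaussianization, which transforms all $d$ coordinates freely but without conditioning, needs a number of randomly rotated layers linear in $d$, even for Gaussian targets \citep{draxler23}.

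Random rotations help because random projections tend to be Gaussian. The closest work to ours is that of \citet{rp} on compressed sensing. They observe that the entropy increments of successive random measurements are monotone, and use a conditional central limit theorem \citep{reeves} to show that the next measurement is nearly Gaussian when these increments change slowly. For noisy measurements of a signal with $d$ i.i.d.\ entries of bounded fourth moment, they bound the discrepancy accumulated over $O(d)$ measurements by $O(d^{1-r})$ for some $r\in(0,1)$. We borrow their monotonicity argument, and replace the limit theorem by a sharp inequality that needs no independence.

We make two contributions. The first is the exact worst-case fraction of the divergence that one layer leaves behind, with no smoothness assumption (Proposition~\ref{prop:ratio}). The fraction is $1$ if every coordinate is affine. It is $3/(2m+4)$ if the last $m$ are free and $1\le m\le 3d/4-2$. This gives a geometric rate for the whole divergence under layerwise training, independent of the dimension (Proposition~\ref{prop:stack}). The second is the worst-case loss of an entirely affine layer on targets with finite variance and Fisher information (Proposition~\ref{prop:fisher}). We find it exactly for equal blocks of size at least two, and to leading order for single coordinates. In each case the upper bound uses a rotation drawn without seeing the target, while the lower bound allows any invertible linear map chosen for the target.

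\section{Marginal Matching with Affine Coordinates}
\label{sec:setup}

From now on $X\in\R^d$ is a sample from a target density $p$, such as $\bar q$, and $p_A$ is the density of $AX$. We write $\gamma$ for the standard Gaussian density in any dimension and $\Ent$ for entropy. Logarithms are natural.

A \emph{layout} $(b_1,\dots,b_L;m)$, with $L\ge1$ and $b_1+\dots+b_L+m=d$, divides the coordinates into $L$ consecutive blocks followed by $m$ \emph{free} coordinates. Block $j$ is preceded by $a_j=b_1+\dots+b_{j-1}$ coordinates. Let $\mathcal F$ be the set of densities under which block $j$, given these coordinates, has law
\[
\mathcal N\big(\mu_j(z_{\le a_j}),\ \sigma_j^2(z_{\le a_j})\,I\big)
\]
for measurable $\mu_j$ and $\sigma_j>0$. The conditional density of the free coordinates is arbitrary. Let $\mathcal F^+\supset\mathcal F$ be the set obtained by allowing any positive definite conditional covariance in each block. The layout $(1,\dots,1;0)$ describes one affine autoregressive layer. A larger block is one affine coupling, and its coordinates can be sampled in parallel.

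We compare two losses:
\[
\Dr(p)=\E_U\inf_{f\in\mathcal F}\KL(p_U\|f),
\qquad
\Db(p)=\inf_{A\text{ invertible}}\ \inf_{f\in\mathcal F^+}\KL(p_A\|f),
\]
where $U$ is a Haar distributed orthogonal matrix. Clearly $\Db\le\Dr$, so we will bound $\Dr$ from above and $\Db$ from below. We measure the difficulty of a target by either of
\[
K(p)=\KL(p\|\gamma),\qquad \kappa(p)=s^2\cdot\frac{J(p)}{d},
\]
where $s^2=\frac1d\tr\Cov(X)$ and $J(p)=4\int|\nabla\sqrt p|^2$ is the Fisher information. Finiteness of $K$ is equivalent to finiteness of the second moment and the entropy, and it follows from finiteness of $\kappa$.

The encoder of a VAE controls both quantities. By convexity, $K(\bar q)\le\E_x\KL(q(\cdot|x)\|\gamma)$. For a factorial Gaussian encoder with standard deviations $\sigma_i(x)$, convexity also gives $J(\bar q)\le\E_x\sum_i\sigma_i(x)^{-2}$.

The rotation cannot be replaced by a random choice of masks. Suppose $p$ is a product of $d$ copies of a non-Gaussian density with mean $0$ and variance $1$. In any ordering of the coordinates, the best fit to each block is $\gamma$, and the loss is $(1-m/d)K(p)$.

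\section{Random Projections and Conditional Variance}
\label{sec:proj}

The cost of modeling a coordinate by a Gaussian is the gap between its conditional entropy and the entropy of a Gaussian with its conditional variance. In this section we show that, in a random basis, the latter is at most the average conditional entropy of the two preceding coordinates. The costs will then telescope.

We need two classical facts. The first is a case of the Blaschke--Petkantschin formula. \citet{reeves} uses a similar computation with two copies of the target.

\begin{lemma}\label{lem:copies}
\textbf{Two-copy identity.}
Let $X,X'\in\R^n$ be independent with the same density $p$ and finite second moment. Let $U$ be an independent Haar matrix, let $Y$ consist of the first $k<n$ coordinates of $UX$, and let $\rho_U$ be the density of $Y$ given $U$. Then
\[
\E\big[\rho_U(Y)\,\tr\Cov(X|Y,U)\big]=\tfrac12\,c_{n,k}\,\E|X-X'|^{2-k},
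\qquad c_{n,k}=\frac{|S^{n-k-1}|}{|S^{n-1}|}.
\]
Moreover, $c_{n,2}=\frac{n-2}{2\pi}$ and $c_{n,1}\le\sqrt{\frac{n-1}{2\pi}}$.
\end{lemma}
\begin{proof}
Writing the variance in terms of two independent copies gives
\begin{equation}
\rho_U(y)^2\,\tr\Cov(X|Y=y,U)=\frac12\iint|z-z'|^2\,p_U(y,z)\,p_U(y,z')\,dz\,dz'.
\label{eq:var}
\end{equation}
If $W$ is a uniformly random subspace of codimension $k$, polar coordinates give $\E\int_W\chi=c_{n,k}\int_{\R^n}\chi(v)|v|^{-k}dv$ for $\chi\ge0$. Hence, for every measurable $G\ge0$,
\begin{equation}
\E_U\iiint|z-z'|^2\,G\big(U^\top(y,z),U^\top(y,z')\big)\,dz\,dz'\,dy
=c_{n,k}\iint|x-x'|^{2-k}G(x,x')\,dx\,dx'.
\label{eq:bp}
\end{equation}
Take $G=p\otimes p$. The statements about $c_{n,k}$ follow from $|S^{n-1}|=2\pi^{n/2}/\Gamma(n/2)$ and $\Gamma(x+\frac12)\le\sqrt x\,\Gamma(x)$.
\end{proof}

The second fact comes from potential theory in the plane, which we identify with $\C$.

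\begin{lemma}\label{lem:equil}
\textbf{Domination of the equilibrium measure.}
Let $\rho$ be a smooth, compactly supported probability density on $\C$, let $\Phi(w)=\int\log|w-y|\,\rho(y)\,dy$, and let $0<t<1$. Among compactly supported positive measures of mass $t$, the functional
\[
\mathcal E_\Phi(\nu)=\iint\log|w-w'|\,d\nu(w)\,d\nu(w')-2\int\Phi\,d\nu
\]
attains a finite maximum. The maximizer satisfies $\nu\le\rho$ as measures.
\end{lemma}
\begin{proof}
The function $Q=\Phi/t$ is continuous, and $Q(w)-\log|w|\to\infty$ as $|w|\to\infty$. For such an external field, Theorem I.1.3 of \citet{saff}, applied to $\nu/t$, states the following. There are a compactly supported maximizer $\nu$ of finite energy and a constant $c$ such that
\[
G(w)=\Phi(w)-\int\log|w-w'|\,d\nu(w')
\]
is at most $c$ on the support of $\nu$, and at least $c$ outside a set of capacity zero.

A set of capacity zero has zero length on every circle. So for $w$ in the support of $\nu$, the mean of $G$ on the circle of radius $r$ about $w$ is at least $G(w)$. The mean of $\log|\cdot-w'|$ on this circle is $\log\max(r,|w-w'|)$. Therefore
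\[
\int_0^r\big[\rho(B(w,\tau))-\nu(B(w,\tau))\big]\,\frac{d\tau}{\tau}\ge0\qquad\text{for all }r>0,
\]
and there are arbitrarily small discs about $w$ whose $\rho$-mass is at least their $\nu$-mass. By the Lebesgue--Besicovitch differentiation theorem, the part of $\rho$ that is absolutely continuous with respect to $\nu$ has density at least $1$, $\nu$-almost everywhere. Thus $\rho\ge\nu$.
\end{proof}

\begin{proposition}\label{prop:key}
\textbf{Sharp inequality for planar projections.}
Let $n\ge3$, and let $X\in\R^n$ have a density $p$ and finite second moment. Let $Z=UX$ for an independent Haar matrix $U$, let $Y=(Z_1,Z_2)$ have density $\rho_U$ given $U$, and put
\[
T=2\pi\,\rho_U(Y)\cdot\frac1{n-2}\sum_{j=3}^n\Var(Z_j|Y,U).
\]
Then $\E T=\frac12$ and
\begin{equation}
\E(T-u)_+\ge\tfrac12(1-u)^2\qquad\text{for }0<u<1.
\label{eq:hinge}
\end{equation}
Consequently $\E\log T\le-1$. If $p$ is spherically symmetric, then $T$ is uniform on $[0,1]$ and these inequalities are equalities.
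\end{proposition}
\begin{proof}
Lemma~\ref{lem:copies} with $k=2$ gives $\E T=\frac12$. Write $T=T_U(Y)$, so that
\[
\E(T-u)_+=\E_U\int(\rho_UT_U-u\rho_U)_+\,dy .
\]
By (\ref{eq:var}), and by (\ref{eq:bp}) with $G=|p\otimes p-\tilde p\otimes\tilde p|$, this expression is Lipschitz in $p$ for the $L^1$ norm. It is therefore enough to prove (\ref{eq:hinge}) for smooth, compactly supported $p$.

\emph{An energy on the orthogonal group.}
View $Y$ as $Z_1+iZ_2$ and set $t=1-u$. Define
\[
\Phi_U(w)=\int\log|y|\,\rho_U(w-y)\,dy,\qquad F(U)=\max_\nu\mathcal E_{\Phi_U}(\nu),
\]
with the maximum taken as in Lemma~\ref{lem:equil}. The potential is smooth in $(U,w)$, and $|\Phi_U(w)-\log(1+|w|)|$ is uniformly bounded. Since $\log|w-w'|\le\log(1+|w|)+\log(1+|w'|)$ and $t<1$, the function $F$ is bounded above. Testing it on a fixed $\nu$ of finite energy bounds it below. It is measurable because it is a supremum of continuous functions.

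\emph{Rotating the plane.}
Fix $U$ and $j\ge3$. For $\xi\in\C$ put $\lambda=1+|\xi|^2$ and $\zeta=(1-\xi^2,\ i(1+\xi^2),\ 2\xi)$. We have $\sum_l\zeta_l^2=0$ and $\sum_l|\zeta_l|^2=2\lambda^2$, so the real and imaginary parts of $\zeta/\lambda$ are orthonormal in $\R^3$. Together with their cross product, they are the rows of a rotation $R_{j,\xi}$ of the coordinates $1,2,j$, which depends smoothly on $\xi$. The first two coordinates of $R_{j,\xi}Z$ form the complex number $Y_\xi/\lambda$, where
\[
Y_\xi=Y+2\xi Z_j-\xi^2\overline Y
\]
is holomorphic in $\xi$. It follows that
\[
\varphi(\xi,w):=\E\big[\log|w-Y_\xi|\,\big|\,U\big]=\log\lambda+\Phi_{R_{j,\xi}U}(w/\lambda)
\]
is smooth in $(U,\xi,w)$.

Let $\nu\le\rho_U$ attain $F(U)$. Let $\mu(w)=\E[Z_j|Y=w,U]$, which is defined $\nu$-almost everywhere and is uniformly bounded. Use the image of $\nu$ under $w\mapsto(w+2\xi\mu(w))/\lambda$ as a competitor for $F(R_{j,\xi}U)$. This gives
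\begin{equation}
\begin{split}
F(R_{j,\xi}U)\ge{}&\iint\log\big|w-w'+2\xi(\mu(w)-\mu(w'))\big|\,d\nu(w)\,d\nu(w')\\
&-2\int\psi_w(\xi)\,d\nu(w)+(2t-t^2)\log\lambda,
\end{split}
\label{eq:comp}
\end{equation}
where $\psi_w(\xi)=\varphi(\xi,w+2\xi\mu(w))$.

\emph{Averaging over a circle.}
We average (\ref{eq:comp}) over $|\xi|=r$. The integrand of the double integral is subharmonic in $\xi$ and bounded above. Hence the average of that integral is at least its value at $\xi=0$.

For the second term we need the Laplacian of $\psi_w$. Let $\eta_\epsilon$ be a smooth, compactly supported approximate identity on $\C$, and let $\ell_\epsilon=\log|\cdot|*\eta_\epsilon$. For holomorphic $g$ we have $\Delta(\ell_\epsilon\circ g)=2\pi\,\eta_\epsilon(g)\,|g'|^2$. Take $g(\xi)=w+2\xi\mu(w)-Y_\xi$, so that $g(0)=w-Y$ and $g'(0)=2(\mu(w)-Z_j)$. Replacing $\log|\cdot|$ by $\ell_\epsilon$ mollifies $\varphi$ in its second argument, and these mollifications converge to $\varphi$ locally in $C^2$. Therefore
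\[
\Delta\psi_w(0)=\lim_{\epsilon\to0}8\pi\,\E\big[\eta_\epsilon(w-Y)(Z_j-\mu(w))^2\,\big|\,U\big]
=8\pi\rho_U(w)\Var(Z_j|Y=w,U).
\]
By Taylor's formula, the mean of $\psi_w$ on the circle is
\[
\Phi_U(w)+2\pi r^2\rho_U(w)\Var(Z_j|Y=w,U)+O(r^3).
\]
The remainder is uniform, because $U$, $w$ and $\mu(w)$ range over compact sets.

Now average over $j$ as well. Since $\nu\le\rho_U$ has mass $t$, we have $\int T_U\,d\nu\le ut+\int(T_U-u)_+\rho_U$. Thus
\[
\operatorname*{mean}_{j,\ |\xi|=r}F(R_{j,\xi}U)-F(U)
\ge r^2\Big(2t-t^2-2ut-2\int(T_U-u)_+\rho_U\Big)-O(r^3).
\]
By invariance of Haar measure, the left side has expectation zero. Dividing by $2r^2$ and letting $r\to0$ gives $\E(T-u)_+\ge t-t^2/2-ut=(1-u)^2/2$. This proves (\ref{eq:hinge}).

\emph{The logarithm.}
From $\E T=\frac12$ and (\ref{eq:hinge}) we obtain $\E(u-T)_+\ge u^2/2$. For all $x>0$,
\[
-\log x\ge1-x+\int_0^1(u-x)_+\,\frac{du}{u^2},
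\]
with equality when $x\le1$. Hence $-\E\log T\ge\frac12+\frac12=1$.

\emph{Equality.}
If $p$ is spherically symmetric, the $n-2$ conditional variances coincide, and $(Z_1,Z_2,Z_3)$ has a density of the form $\chi(|z|^2)$. For $|y|^2=a$, direct integration gives
\[
T_U(y)=2\pi\int_a^\infty\chi(v)\sqrt{v-a}\,dv=\mathbf P(|Y|^2>a).
\]
So $T$ is the survival function of the continuous variable $|Y|^2$ evaluated at that variable, and is uniform.
\end{proof}

Inequality (\ref{eq:hinge}) is a probabilistic counterpart of the lower bounds of Atiyah--Bott type that \citet[Theorem 1.7]{finski} proves for the horizontal mean curvature of a complex fibration, with $T$ in the role of the curvature. Our proof does not use that result. For the uniform density on a convex body in $\R^3$, the bound $\E\log T\le-1$ reduces to the known entropy inequality for chord lengths; see \citet{baeta}.

We now return to a target with $K(p)<\infty$ and set $Z=UX$. Entropies and conditional moments are computed with $U$ fixed, and $\E$ also averages over $U$. For $1\le k\le d$ and $0\le a<d$, define
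\[
h_k=\E\,\Ent(Z_k|Z_{<k}),\qquad
S_a=\frac{\tr\Cov(Z_{>a}|Z_{\le a})}{d-a},\qquad
v_a=\tfrac12\E\log(2\pi eS_a).
\]
Put $h_0=v_0=\frac12\log(2\pi es^2)$ and $g_k=h_0-h_k$. Each $h_k$ is finite, because the divergence from any marginal of $Z$ to $\gamma$ lies in $[0,K(p)]$.

\begin{lemma}\label{lem:profile}
\textbf{Entropy and variance in a random basis.}
If $K(p)<\infty$, then:
\begin{enumerate}
\item[(i)] $0\le g_1\le\dots\le g_d\le\frac12\log\kappa(p)$, and $\sum_kg_k\le K(p)$;
\item[(ii)] $\Dr(p)\le\sum_{j=1}^Lb_jv_{a_j}-\sum_{k=1}^{d-m}h_k$ for every layout;
\item[(iii)] $v_a\le\frac12(h_{a-1}+h_a)$ for $2\le a<d$;
\item[(iv)] $v_1\le\min\{h_0,\ \frac12(h_0+h_1)+\frac14\}$ if $d\ge2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The Gaussian maximizes entropy at a given variance, so Jensen's inequality gives $h_1\le h_0$. Conditioning reduces entropy and the rows of $U$ are exchangeable, so $h_{k+1}\le\E\,\Ent(Z_{k+1}|Z_2,\dots,Z_k)=h_k$. By the chain rule,
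\[
\textstyle\sum_kg_k=dh_0-\Ent(X)=\KL\big(p\,\|\,\mathcal N(\E X,s^2I)\big)\le K(p).
\]
Suppose $J(p)<\infty$. The Fisher information of the conditional law of $Z_d$ given $Z_{<d}$ has mean $4\E\int(\partial_d\sqrt{p_U})^2=J(p)/d$. A density on the line with Fisher information $J$ has entropy at least $\frac12\log(2\pi e/J)$ \citep{stam}. By Jensen's inequality, $h_d\ge\frac12\log(2\pi ed/J(p))$, which is the bound on $g_d$.

(ii) Give block $j$ its true conditional mean and the variance $S_{a_j}$. Give the free coordinates their true conditional density. Exchangeability of the last $d-a$ rows shows that $\E[\Var(Z_k|Z_{\le a})/S_a]=1$ for $k>a$. Thus the expected negative log likelihood of block $j$ is $b_jv_{a_j}$, and (ii) follows from the chain rule. For a block of size one, the same computation shows that $v_a\ge h_{a+1}>-\infty$. Also $v_a\le h_0$, since $\E S_a\le s^2$.

(iii) Multiplying $U$ on the left by an independent Haar matrix acting on the last $n=d-a+2$ coordinates does not change its law. Condition on $U$ and $Z_{\le a-2}$, and apply Proposition~\ref{prop:key} to those $n$ coordinates and this extra matrix. After averaging, $\E\log T\le-1$ reads $2v_a-1-h_{a-1}-h_a\le-1$.

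(iv) We have already seen that $v_1\le h_0$. Lemma~\ref{lem:copies} with $k=1$, together with $\E|X-X'|\le s\sqrt{2d}$, gives
\[
\E[\rho_U(Z_1)S_1]\le\frac{s}{2\sqrt\pi}\sqrt{\frac d{d-1}}\le\frac s{\sqrt{2\pi}}.
\]
By Jensen's inequality, $2v_1-\log(2\pi e)-h_1\le\log(s/\sqrt{2\pi})$. This is $2v_1\le h_0+h_1+\frac12$.
\end{proof}

\section{Gaussian Mixtures as Worst-Case Targets}
\label{sec:lower}

We next construct targets that are hard in every basis. Any invertible matrix is a lower triangular matrix times an orthogonal one, and $\mathcal F^+$ is invariant under invertible lower triangular maps. In the definition of $\Db$ we may therefore take $A=U$ orthogonal. With $Z=UX$, the chain rule bounds $\KL(p_U\|f)$ from below, for $f\in\mathcal F^+$, by the sum over the blocks of the nonnegative costs $C_U(a_j,b_j)$, where
\[
C_U(a,b)=\tfrac12\E\log\det\big(2\pi e\Cov(Z_{a+1},\dots,Z_{a+b}|Z_{\le a})\big)-\Ent(Z_{a+1},\dots,Z_{a+b}|Z_{\le a}).
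\]
Throughout this section $U$ is fixed. Our first example places the cost at the start of the ordering.

\begin{lemma}\label{lem:two}
\textbf{Mixture of two Gaussians.}
Let $\kappa\ge1$, $1\le b\le d$ and $\eta>0$. There is a density $p$ with $\kappa(p)\le\kappa$ such that $C_U(0,b)\ge\frac b2\log\kappa-\eta$ for all $U$. If $\kappa\ge3$ and $d\ge2$, there is also one with $\kappa(p)\le\kappa$ such that, for all $U$,
\[
C_U(0,1)+C_U(1,1)\ge\tfrac34\log\kappa-\tfrac14\log\log\kappa-3.
\]
\end{lemma}
\begin{proof}
For $0<\delta<1$ let $p=(1-\delta)\mathcal N(0,I)+\delta\mathcal N(0,R^2I)$, where $1-\delta+\delta R^2=\kappa$. Then $1\le R^2\le\kappa/\delta$ and $s^2=\kappa$. Convexity gives $J(p)\le d$, so $\kappa(p)\le\kappa$. The law of $Z$ does not depend on $U$. Conditioning on the component gives
\[
\Ent(Z_{\le b})\le\tfrac b2\log(2\pi e)+b\delta\log R+H(\delta),
\]
where $H$ is the binary entropy. Thus $C_U(0,b)\ge\frac b2\log\kappa-b\delta\log R-H(\delta)$. The first claim follows by taking $\delta$ small.

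For the second claim take $\delta=1/\log\kappa$, so that $R\le\kappa$ and $\delta\log R\le1$. The posterior probability of the wide component given $Z_1$ is smallest at $Z_1=0$, where it is at least $\delta/R$. Hence $\Var(Z_2|Z_1)\ge\delta R\ge\sqrt{\delta\kappa/2}$, and
\[
C_U(0,1)+C_U(1,1)\ge\tfrac12\log\kappa+\tfrac14\log(\delta\kappa/2)-2-\log2 .
\]
Finally, $2+\frac54\log2<3$.
\end{proof}

The second example delays the cost until a prescribed position $a$. It has just enough narrow components to fill every $a$-dimensional projection.

\begin{lemma}\label{lem:many}
\textbf{Mixture of many Gaussians.}
Fix $0\le a<d$. For all small $\epsilon>0$, with $\ell=\log(1/\epsilon)$, there is a density $p$ with $\kappa(p)\le2/\epsilon^2$ and $K(p)=(d-a)\ell+O(\log\ell)$ such that
\[
C_U(k,b)\ge b\Big(1-\frac{k-a}2\Big)\ell-O(\log\ell)
\]
for all orthogonal $U$ and all $k\ge a$, $b\ge1$ with $k+b\le d$. The implied constants depend only on $d$.
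\end{lemma}
\begin{proof}
Let $N=\lceil\epsilon^{-a}\rceil$. We first choose points $x_1,\dots,x_N$ in the unit ball with the following property: for every $a\times d$ matrix $P$ with orthonormal rows, each ball of radius $\epsilon$ contains $O(\ell)$ of the points $Px_i$. For $a=0$ there is nothing to prove. Otherwise draw the points independently and uniformly. For a fixed $P$ and a fixed ball of radius $3\epsilon$, the count is binomial with mean $O(1)$, so it exceeds $\tau$ with probability $O(e^{-\tau})$. Take $\epsilon$-nets of the matrices $P$ and of the centers of norm at most $2$. They have $\epsilon^{-O(1)}$ elements, so a union bound with $\tau=O(\ell)$ gives the property.

With $\delta=1/\ell$, set
\[
p=\frac{1-\delta}N\sum_{i=1}^N\mathcal N(x_i,\epsilon^2I)+\delta\gamma .
\]
Then $s^2\le2$ and $J(p)\le d/\epsilon^2$. We claim that, uniformly in $U$,
\begin{equation}
\Ent(Z_{\le k})=-(k-a)\ell+O(\log\ell)\qquad\text{for }a\le k\le d.
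\label{eq:ent}
\end{equation}
The component label has entropy at most $a\ell+O(1)$. Given the label, $Z_{\le k}$ has conditional entropy $-k(1-\delta)\ell+O(1)=-k\ell+O(1)$. This proves the upper bound in (\ref{eq:ent}). For the lower bound, group the projected centers into cubes of side $\epsilon$. The density of $Z_{\le a}$ is then at most $O(\ell\,\epsilon^{-a}/N)+O(1)=O(\ell)$, so $\Ent(Z_{\le a})\ge-O(\log\ell)$. Each further coordinate has conditional entropy at least $-\ell$, even given the label. This proves (\ref{eq:ent}). The case $k=d$ gives the estimate of $K(p)$.

Let $\omega_k=\delta\gamma(Z_{\le k})/p_U(Z_{\le k})$ be the posterior probability of the wide component, where the denominator is the marginal density. By the law of total covariance, $\Cov(Z_{>k}|Z_{\le k})\succeq\omega_kI$. Moreover,
\[
\E\log\omega_k=\log\delta+\Ent(Z_{\le k})+O(1)=-(k-a)\ell+O(\log\ell).
\]
By (\ref{eq:ent}), the next $b$ coordinates have conditional entropy $-b\ell+O(\log\ell)$. Substituting these estimates into $C_U(k,b)$ completes the proof.
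\end{proof}

\section{The Price of Affine Coordinates}
\label{sec:price}

The bounds of the last two sections match.

\begin{proposition}\label{prop:ratio}
\textbf{Exact contraction of one layer.}
Over all densities with $0<K(p)<\infty$,
\[
\sup_p\frac{\Dr(p)}{K(p)}=\sup_p\frac{\Db(p)}{K(p)}=\theta
\]
in each of the following cases:
\begin{enumerate}
\item[(a)] for the layout $(1,\dots,1;m)$ with $1\le m\le\frac34d-2$, with $\theta=\dfrac3{2m+4}$;
\item[(b)] for any layout whose blocks all have size at least $2$, with $\theta=\displaystyle\max_j\frac{b_j}{d-a_j}$;
\item[(c)] for any layout with $m=0$, with $\theta=1$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Let $n=d-m$. Whenever $n\ge2$, parts (ii) and (iii) of Lemma~\ref{lem:profile} give
\[
\Dr(p)\le v_0+v_1+\sum_{a=2}^{n-1}\frac{h_{a-1}+h_a}2-\sum_{k=1}^nh_k
=v_0+v_1-\frac{h_1}2-\frac{h_{n-1}}2-h_n .
\]
By part (iv),
\begin{equation}
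\Dr(p)\le\min\Big\{\frac{g_1}2,\frac14\Big\}+\frac{g_{n-1}}2+g_n.
\label{eq:single}
\end{equation}
In terms of the increments $e_i=g_i-g_{i-1}\ge0$, where $g_0=0$, we obtain
\[
\Dr(p)\le2e_1+\frac32\sum_{i=2}^{n-1}e_i+e_n,
\qquad
K(p)\ge\sum_{i=1}^d(d-i+1)\,e_i .
\]
Comparing coefficients, the ratio is at most
\[
\max\Big\{\frac2d,\ \frac3{2(m+2)},\ \frac1{m+1}\Big\}.
\]
The assumptions on $m$ make the middle term the largest. Conversely, apply Lemma~\ref{lem:many} with $a=n-2$. In every basis the last two affine coordinates together cost at least $\ell+\ell/2-O(\log\ell)$, while $K(p)=(m+2)\ell+O(\log\ell)$. Let $\ell\to\infty$.

(b) Let $\bar g_j$ be the average of $g_k$ over block $j$, and let $\bar g_0=0$. The last two values of $h_k$ in a block are its smallest. So Lemma~\ref{lem:profile}(iii) gives $v_{a_j}\le h_0-\bar g_{j-1}$ for $j\ge2$, and the same holds trivially for $j=1$. By Lemma~\ref{lem:profile}(ii),
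\begin{equation}
\Dr(p)\le\sum_{j=1}^Lb_j(\bar g_j-\bar g_{j-1}).
\label{eq:block}
\end{equation}
The differences are nonnegative, and summation by parts gives
\[
\sum_{j=1}^L(d-a_j)(\bar g_j-\bar g_{j-1})=\sum_{j=1}^Lb_j\bar g_j+m\bar g_L\le\sum_{k=1}^dg_k\le K(p).
\]
This proves the upper bound. For the lower bound, apply Lemma~\ref{lem:many} with $a=k=a_j$ and $b=b_j$, where $j$ attains the maximum.

(c) Since $\gamma\in\mathcal F$, we have $\Dr(p)\le K(p)$. For the lower bound, apply Lemma~\ref{lem:many} with $a=k=a_L$ and $b=b_L=d-a_L$.
\end{proof}

By case (c), an entirely affine layer may remove only a negligible fraction of the divergence. The targets responsible have very large Fisher information. Once $\kappa(p)$ is bounded, so is the loss.

\begin{proposition}\label{prop:fisher}
\textbf{Worst-case loss of an entirely affine layer.}
Let $m=0$, and let $D^*(\kappa)$ denote the supremum of either $\Dr(p)$ or $\Db(p)$ over all densities with $\kappa(p)\le\kappa$.
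\begin{enumerate}
\item[(a)] Suppose all blocks have size at least $2$, and let $b$ be the largest size. If $b_1=b$, and in particular if the blocks are equal, then
\[
D^*(\kappa)=\tfrac b2\log\kappa\qquad\text{for every }\kappa\ge1.
\]
If $b_1<b$, then $0\le\frac b2\log\kappa-D^*(\kappa)\le O(\log\log\kappa)$ as $\kappa\to\infty$ with $d$ fixed.
\item[(b)] For the layout $(1,\dots,1;0)$, every $d\ge2$ and every $\kappa\ge3$,
\[
\tfrac34\log\kappa-\tfrac14\log\log\kappa-3\ \le\ D^*(\kappa)\ \le\ \tfrac34\log\kappa+\tfrac14 .
\]
\end{enumerate}
\end{proposition}
\begin{proof}
The right sides of (\ref{eq:block}) and (\ref{eq:single}) are at most $bg_d$ and $\frac14+\frac32g_d$ respectively, and $g_d\le\frac12\log\kappa$ by Lemma~\ref{lem:profile}(i). This gives the upper bounds. Lemma~\ref{lem:two} gives the lower bound in (b), and the one in (a) when $b_1=b$. In the remaining case, apply Lemma~\ref{lem:many} at the start of a largest block, with $\epsilon=\sqrt{2/\kappa}$.
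\end{proof}

For equal blocks, the lower bound in (a) uses only the first block. Thus, in the worst case, making every block Gaussian costs exactly as much as making the first block Gaussian and leaving all the others free.

\section{Proposed Method}
\label{sec:method}

Proposition~\ref{prop:ratio} suggests learning the prior one layer at a time, with a fresh rotation and a few free coordinates in each layer. We first check that networks can take the place of measurable conditioners.

In a \emph{network layer}, the means and log variances of the blocks are neural networks with clipped outputs. For a free coordinate, we divide the line into $2^M$ cells of equal Gaussian mass. A network with clipped outputs gives the logits of the cells, and the density within each cell is proportional to $\gamma$. Such a layer defines a positive density $f\in\mathcal F$. It also defines a triangular homeomorphism $\Psi$ that carries $f$ to $\gamma$. This map standardizes each block, and applies to each free coordinate its conditional CDF followed by the Gaussian quantile function.

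\begin{lemma}\label{lem:net}
\textbf{Approximation by networks.}
If $K(p)<\infty$, the infimum of $\KL(p\|f)$ over network layers of arbitrary size equals its infimum over $\mathcal F$.
\end{lemma}
\begin{proof}
The expected negative log likelihood is a sum over blocks and free coordinates, so we treat these separately.

For a block, the optimal $\mu$ is the conditional mean and the optimal $\sigma^2$ is the average conditional variance. Both $|\mu|^2$ and $\sigma^2$ are integrable, and so is $\log\sigma^2$, because the conditional entropy is finite. Replace $\sigma^2$ by $\sigma^2+\epsilon$, and then clip $\mu$ and $\sigma^2$ at a large level. By dominated convergence, these two steps change the loss by arbitrarily little.

For a free coordinate $k$, use the true probabilities of its cells given the cells of the earlier coordinates. The expected log likelihood ratio against $\gamma$ is then $K_k^M-K_{k-1}^M$, where $K_k^M$ is the divergence between the discretized laws of the first $k$ coordinates under $p$ and under $\gamma$. The partitions are nested and generate the Borel sets, so $K_k^M$ increases to the undiscretized divergence as $M\to\infty$. The loss therefore tends to its optimum. Mixing the cell probabilities with weight $\epsilon$ of the uniform distribution makes the logits bounded, at a cost of at most $-\log(1-\epsilon)$.

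All conditioners are now bounded measurable functions. By Lusin's theorem and the density of networks among continuous functions on compact sets \citep{cybenko}, they are almost sure limits of uniformly clipped networks. The log likelihoods are dominated by a multiple of $1+|z|^2$, so their expectations converge.
\end{proof}

The procedure starts from $X^{(0)}\sim p$. At stage $i$, draw an independent Haar matrix $U_i$. Fit a network layer to the law of $U_iX^{(i-1)}$, to within $\eta>0$ of the infimum in Lemma~\ref{lem:net}, and set $X^{(i)}=\Psi_i(U_iX^{(i-1)})$. After $n$ stages, the prior $f^{(n)}$ is the image of $\gamma$ under the inverse of $\Psi_n\circ U_n\circ\dots\circ\Psi_1\circ U_1$.

\begin{proposition}\label{prop:stack}
\textbf{Geometric convergence of layerwise training.}
Use a layout for which Proposition~\ref{prop:ratio} gives $\theta<1$. For every $p$ with $K(p)<\infty$,
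\[
\E\,\KL(p\|f^{(n)})\le\theta^nK(p)+\frac\eta{1-\theta}.
\]
\end{proposition}
\begin{proof}
Let $K_i$ be the divergence from the law of $X^{(i)}$ to $\gamma$, given the rotations. Divergence is invariant under bijections. So $K_i$ equals both $\KL(p\|f^{(i)})$ and the loss of the fit at stage $i$. Proposition~\ref{prop:ratio} and Lemma~\ref{lem:net} give $\E[K_i|U_1,\dots,U_{i-1}]\le\theta K_{i-1}+\eta$. The claim follows by induction.
\end{proof}

We mention two layouts with $\theta=\frac12$. The first is fully autoregressive with one free coordinate, and applies for all $d\ge4$. The second, for $d\ge4$ a power of two, is $(d/2,d/4,\dots,2;2)$, which recalls the multiscale design of \citet{nvp}. It can be sampled with $\log_2d+1$ sequential conditioner evaluations per layer. For $\epsilon\le K(p)/2$, taking $\eta=\epsilon/4$ then gives an explicit prior with expected loss at most $\epsilon$ in (\ref{eq:elbo}), which is sampled in $O(\log d\,\log(K(p)/\epsilon))$ sequential evaluations.

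\section{Discussion and Future Work}

The universality argument of \citet{led} uses $d$ free coordinates. We have shown that in a random basis, for $d\ge4$, a single free coordinate is enough to remove at least half of the divergence in expectation, and that no choice of basis improves this guarantee. Without free coordinates no fixed fraction is guaranteed, but for equal blocks of size $b\ge2$ the worst-case loss is exactly $\frac b2\log\kappa$.

Our results concern the forward divergence, which is the one that governs the prior. They do not bound the reverse divergence used to fit an approximate posterior. We also give no bound on the size of the networks or on the number of samples needed to train them. Finally, the lower bounds are for one layer, so a stack may converge faster than Proposition~\ref{prop:stack} guarantees. It would be interesting to find the exact rate for several layers, and to know whether fast structured rotations can replace Haar matrices.

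\end{document}
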